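\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\convd}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\convp}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[The smooth and match estimator: a short proof]{Asymptotics of the smooth
and match estimator for stochastic differential equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gugushvili and Spreij showed that the smooth and match estimator of the drift
parameter of a discretely observed ergodic diffusion is $\sqrt{n}$-consistent
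and, under further conditions, asymptotically normal. We obtain both results
from one short argument. An integration by parts shows that the derivative of
the criterion function is a bounded linear functional of the squared kernel
density estimator. A first moment bound for this functional, at one parameter
value at a time, then gives a quadratic expansion of the criterion on the whole
parameter set. The proof needs no estimate of the derivative of the invariant
density, no preliminary consistency result, and only one derivative of the drift
with respect to the parameter. It also shows that the further conditions for
asymptotic normality can be dropped.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Diffusion models are usually specified up to a parameter, which has to be
inferred from observations made at discrete times. Let $X$ be a strictly
stationary solution of
\begin{equation*}
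dX_t=\mu(X_t;\theta_0)dt+\sigma(X_t)dW_t,
\end{equation*}
where $W$ is a Brownian motion, the functions $\mu$ and $\sigma$ are known, and
$\theta_0\in\Theta\subset\rr$ is not. The data are $Z_j=X_{j\Delta}$,
$j=0,\ldots,n$, with $\Delta>0$ fixed. Since the likelihood is seldom explicit,
many substitutes have been proposed; \cite{sorensen} gives a survey. Some of them
rely only on the invariant law, for instance the density matching of \cite{ait}
and the simple estimating functions of \cite{hansen} and \cite{kessler}.

The smooth and match estimator of \cite{gs} is of this last kind, and is modelled
on a method for ordinary differential equations analysed in \cite{gk}. Its
starting point is the equation
\begin{equation}
\label{ode}
\mu(x;\theta_0)\pi(x)-\tfrac12[\sigma^2(x)\pi(x)]'=0
\end{equation}
for the invariant density $\pi$ of $X$. Choose a kernel $K$, a bandwidth
$h=h_n>0$ and a weight function $w$. With $N=n+1$ and $K_h(x)=K(x/h)/h$, let
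\begin{equation*}
\hat\pi(x)=\frac1N\sum_{j=0}^n K_h(x-Z_j).
\end{equation*}
The estimator $\hat\theta_n$ is any measurable minimiser over $\Theta$ of
\begin{equation}
\label{crf}
R_n(\theta)=\int_\rr\Bigl(\mu(x;\theta)\hat\pi(x)
-\tfrac12[\sigma^2(x)\hat\pi(x)]'\Bigr)^2w(x)dx.
\end{equation}
We write $R(\theta)$ for the same integral with $\pi$ in place of $\hat\pi$.

Theorems 1--3 of \cite{gs} state that $\hat\theta_n$ is consistent,
$\sqrt n$-consistent and asymptotically normal, respectively. (We use the
numbering of the arXiv version throughout.) The proofs given there, which are the
only ones known to us, rest on seven lemmas. They bound the errors of $\hat\pi$
and $\hat\pi'$, derive consistency from uniform convergence of $R_n$, split the
first derivative of $R_n$ into four terms, find the limit of its second
derivative and bound its third.

Two observations make most of this work unnecessary. The first is that
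$\hat\pi'$ enters the $\theta$-dependent part of \eqref{crf} only through
$2\hat\pi\hat\pi'=[\hat\pi^2]'$, so that an integration by parts removes it
altogether. The second is the elementary inequality
\begin{equation}
\label{weighted}
\Bigl|\int_0^u\eta(t)dt\Bigr|\le(1+u^2)\int_\rr\frac{|\eta(t)|}{1+t^2}dt,
\qquad u\in\rr,
\end{equation}
which holds because $1+t^2\le1+u^2$ between $0$ and $u$. For random $\eta$, the
mean of the last integral depends only on the numbers $\ee|\eta(t)|$. Pointwise
moment bounds for the derivative of $R_n$ therefore control $R_n$ on all of
$\Theta$. Consistency, the rate and the limit law then follow together, and no
higher derivative of $R_n$ is needed.

Several ingredients come from earlier work. Removing the derivative of a density
from a least squares criterion by partial integration is the idea behind the
score matching of \cite{hyvarinen}; see \cite{schwank} for a recent relative in
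drift estimation. \cite{gs} also integrate by parts, but only at $\theta_0$ and
only in a term that is linear in $\hat\pi-\pi$. Like them, we compare the linear
term with a sample mean. For ordinary differential equations, \cite{dattner}
avoid derivative estimation by changing the criterion, whereas here the estimator
is unchanged. The Fourier argument for the integrated variance of $\hat\pi$ is
known; see Chapter 1 of \cite{rio}, where the bound is attributed to Mokkadem.
The passage from a quadratic expansion to the limit law of the minimiser follows
\cite{pollard} and \cite{sherman}. Finally, \cite{hjort} obtain consistency and
normality from a single expansion when the criterion is convex; in our proof
\eqref{weighted} and the identifiability condition take the place of convexity.
All these steps are carried out in full below. From the theory of mixing
sequences we quote only the classical covariance inequality and central limit
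theorem for bounded variables.

Section \ref{assumptions} lists our assumptions, and Section \ref{remarks} checks
that they follow from those of \cite{gs}. The results are stated in Sections
\ref{results} and \ref{normality} and proved in Section \ref{proofs}.

Dots stand for derivatives in $\theta$ and primes for derivatives in $x$.
Integrals without limits are over $\rr$, the norm of $L_p(\rr)$ is
$\|\cdot\|_p$, and $*$ is convolution. The symbol $\lesssim$ means an inequality
up to a constant that depends only on the model, $K$ and $w$. We put
\begin{equation*}
\Gn f=\frac1{\sqrt N}\sum_{j=0}^n\bigl(f(Z_j)-\ee f(Z_j)\bigr).
\end{equation*}
The strong mixing coefficient $\alpha_\Delta(k)$ is the supremum of
$|\pp(A\cap B)-\pp(A)\pp(B)|$ over all $m\ge0$, all events $A$ determined by
$(Z_j)_{j\le m}$ and all events $B$ determined by $(Z_j)_{j\ge m+k}$.

\section{Assumptions}
\label{assumptions}

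The following assumptions are in force in all lemmas and theorems.

\begin{assump}
\label{a_theta}
$\theta_0\in\Theta=[a,b]$, where $a<b$.
\end{assump}

\begin{assump}
\label{a_mixing}
The sequence $(Z_j)$ is strictly stationary with marginal density $\pi$, and
$\sum_{k\ge1}\alpha_\Delta(k)<\infty$.
\end{assump}

\begin{assump}
\label{a_pi}
The density $\pi$ is bounded, has a bounded continuous derivative and satisfies
\eqref{ode}.
\end{assump}

\begin{assump}
\label{a_smooth}
For some integer $\alpha\ge2$, the weak derivative $\pi^{(\alpha)}$ belongs to
$L_2(\rr)$.
\end{assump}

\begin{assump}
\label{a_kernel}
$K$ is an even $C^1$ function that vanishes outside $[-1,1]$, with $\int K=1$ and
$\int x^lK(x)dx=0$ for $l=1,\ldots,\alpha$.
\end{assump}

\begin{assump}
\label{a_coef}
The functions $\sigma$ and $w\ge0$ are $C^1$. The functions $\mu$, $\dot\mu$ and
$\dot\mu'$ are continuous on $\rr\times\Theta$, and
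\begin{equation*}
\dot\mu^2w,\quad \dot\mu\mu w,\quad \dot\mu\sigma\sigma'w,\quad
\dot\mu\sigma^2w,\quad \dot\mu'\sigma^2w,\quad \dot\mu\sigma^2w'
\end{equation*}
are bounded on $\rr\times\Theta$.
\end{assump}

\section{Remarks on assumptions}
\label{remarks}

\begin{rem}
\label{rem_compare}
Assumptions \ref{a_theta}--\ref{a_pi} and \ref{a_kernel} are contained in
Assumptions 1--3, 5 and 8 of \cite{gs}. Assumption \ref{a_coef} is contained in
their Assumptions 7 and 9: in their notation, our six products are dominated by
the absolute values of
\begin{equation*}
\widetilde\mu_2^2w,\quad \widetilde\mu_2\widetilde\mu_1w,\quad
\widetilde\mu_2\sigma\sigma'w,\quad \widetilde\mu_2\sigma^2w,\quad
\widetilde\mu_5\sigma^2w,\quad \widetilde\mu_2\sigma^2w',
\end{equation*}
all of which they assume to be bounded. We read their continuity requirement on
the derivatives of the coefficients as including $\dot\mu'$. Remark
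\ref{rem_reading} shows that their theorems follow without this reading as well.
\qed
\end{rem}

\begin{rem}
\label{rem_smooth}
Assumption 4 of \cite{gs} asks that $g=\pi^{(\alpha)}$ satisfy
$\sup_t\|g(\cdot+t)-g\|_2\le L<\infty$ for some integer $\alpha>3$. This implies
our Assumption \ref{a_smooth}. Indeed, by Fubini's theorem $g$ is locally square
integrable, so it is also the weak derivative. If $\psi$ is a smooth probability
density with compact support, then $\|g-\psi*g\|_2\le L$ by Minkowski's
inequality, while $\psi*g=\psi^{(\alpha)}*\pi\in L_2(\rr)$. \qed
\end{rem}

\section{Consistency}
\label{results}

Define
\begin{equation*}
q_\theta=2\dot\mu\,(\mu-\sigma\sigma')w+\tfrac12[\dot\mu\sigma^2w]',
\end{equation*}
with $\mu$ and $\dot\mu$ evaluated at $\theta$. By Assumption \ref{a_coef}, the
map $(x,\theta)\mapsto q_\theta(x)$ is bounded and continuous. The first lemma is
the identity on which the paper rests.

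\begin{lemma}
\label{identity}
The functions $R_n$ and $R$ are continuously differentiable on $\Theta$, with
\begin{equation*}
\dot R_n(\theta)=\int q_\theta\,\hat\pi^2,\qquad
\dot R(\theta)=\int q_\theta\,\pi^2.
\end{equation*}
Moreover, $R(\theta_0)=\dot R(\theta_0)=0$ and
$\ddot R(\theta_0)=2\int\dot\mu^2(\cdot;\theta_0)\pi^2w$.
\end{lemma}

In particular, $R_n$ is continuous on the compact set $\Theta$, so a measurable
minimiser exists; see Lemma 2 in \cite{jennrich}. The second lemma describes the
accuracy of $\hat\pi$, whose mean is $K_h*\pi$.

\begin{lemma}
\label{mise}
If $h\to0$, then
\begin{equation*}
\|K_h*\pi-\pi\|_2=o(h^\alpha),\qquad
\ee\|\hat\pi-K_h*\pi\|_2^2\lesssim\frac1{nh}.
\end{equation*}
\end{lemma}

Consistency is an immediate consequence. We record it because it needs fewer
conditions than the main theorem; it is not used in the proof of the latter.

\begin{thm}
\label{consistency}
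Suppose that
\begin{equation}
\label{identifiability}
\inf_{\theta\in\Theta:\,|\theta-\theta_0|\ge\varepsilon}R(\theta)>0
\quad\text{for every }\varepsilon>0.
\end{equation}
If $h\to0$ and $nh\to\infty$, then $\hat\theta_n\convp\theta_0$.
\end{thm}

\section{Asymptotic normality}
\label{normality}

As in \cite{gs}, let
\begin{equation*}
v=2\dot\mu\mu\pi w+[\dot\mu\pi w]'\sigma^2,
\end{equation*}
with $\mu$ and $\dot\mu$ evaluated at $\theta_0$. Our main result is the
following.

\begin{thm}
\label{main}
Suppose that \eqref{identifiability} holds, that $a<\theta_0<b$ and that
$\ddot R(\theta_0)\ne0$. If
\begin{equation}
\label{bandwidth}
nh^2\to\infty\quad\text{and}\quad nh^{2\alpha}=O(1),
\end{equation}
then
\begin{equation}
\label{linear}
\sqrt{n+1}\,(\hat\theta_n-\theta_0)
=-\frac{\Gn v}{\ddot R(\theta_0)}+o_\pp(1)\convd\mathcal N(0,s^2),
\end{equation}
where
\begin{equation*}
s^2=\frac{\var[v(Z_0)]+2\sum_{j=1}^\infty\cov[v(Z_0),v(Z_j)]}
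{(\ddot R(\theta_0))^2}
\end{equation*}
and $\mathcal N(0,0)$ is the point mass at zero. In particular,
$\sqrt n(\hat\theta_n-\theta_0)=O_\pp(1)$.
\end{thm}

\begin{rem}
For $h$ of exact order $n^{-\gamma}$, condition \eqref{bandwidth} reads
$1/(2\alpha)\le\gamma<1/2$. Hence Theorem \ref{main} contains both Theorem 2 of
\cite{gs}, where $\gamma=1/(2\alpha)$, and their Theorem 3, where
$1/(2\alpha)<\gamma<1/8$. The latter theorem also assumes $\alpha>4$, boundedness
of $v^{(\alpha)}$, a moment of order $2+\delta$ and a faster mixing rate. None of
these is needed. Likewise, Theorem \ref{consistency} contains their Theorem 1,
where $nh^4\to\infty$. \qed
\end{rem}

\begin{rem}
The parameter is scalar both here and in the theorems of \cite{gs}. Our use of
\eqref{weighted} depends on this, and we make no claim about the multivariate
extension mentioned in their Remark 1. \qed
\end{rem}

\section{Proofs}
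\label{proofs}

We use two classical facts, valid under Assumption \ref{a_mixing} for every
bounded measurable $f:\rr\to\rr$. First,
$|\cov[f(Z_0),f(Z_k)]|\le4\|f\|_\infty^2\alpha_\Delta(k)$ by Theorem 17.2.1 in
\cite{ibragimov}. Summing over $k$ gives
\begin{equation}
\label{variance}
\ee(\Gn f)^2\le\Bigl(1+8\sum_{k\ge1}\alpha_\Delta(k)\Bigr)\|f\|_\infty^2.
\end{equation}
Second, by Theorem 18.5.4 in the same book,
\begin{equation}
\label{clt}
\Gn f\convd\mathcal N(0,\tau^2),\qquad
\tau^2=\var[f(Z_0)]+2\sum_{j\ge1}\cov[f(Z_0),f(Z_j)].
\end{equation}
This includes the case $\tau=0$, because $\ee(\Gn f)^2\to\tau^2$.

\begin{proof}[Proof of Lemma \ref{identity}]
Let $f$ be $\hat\pi$ or $\pi$. In both cases $f$ is bounded and integrable and
has a bounded continuous derivative; hence $f(x)\to0$ as $|x|\to\infty$. We have
\begin{equation}
\label{pointwise}
\frac{\partial}{\partial\theta}\Bigl(\mu f-\tfrac12[\sigma^2f]'\Bigr)^2w
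=2\dot\mu\,(\mu-\sigma\sigma')wf^2-\tfrac12\dot\mu\sigma^2w\,[f^2]'.
\end{equation}
The right-hand side is continuous in $\theta$ and is dominated by a multiple of
$|f|$, uniformly in $\theta$. Also $R_n(\theta_0)<\infty$, since $\hat\pi$ has
compact support, and $R(\theta_0)=0$ by \eqref{ode}. Thus $R_n$ and $R$ are
finite and $C^1$, and their derivatives are the integrals of \eqref{pointwise}.
Integrating the last term by parts gives $\int q_\theta f^2$. There are no
boundary terms, because $\dot\mu\sigma^2w$ is bounded and $f$ vanishes at
infinity.

For $f=\pi$, equation \eqref{ode} allows us to write the integral of
\eqref{pointwise} also as
\begin{equation*}
\dot R(\theta)=2\int\dot\mu(\cdot;\theta)
\bigl(\mu(\cdot;\theta)-\mu(\cdot;\theta_0)\bigr)\pi^2w.
\end{equation*}
This vanishes at $\theta_0$. Divide by $\theta-\theta_0$ and let
$\theta\to\theta_0$. Since $\dot\mu^2w$ is bounded, dominated convergence gives
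the value of $\ddot R(\theta_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mise}]
Write $\phi_f(t)=\int e^{itx}f(x)dx$. By Plancherel's theorem,
\begin{equation*}
h^{-2\alpha}\|K_h*\pi-\pi\|_2^2\lesssim
\int\Bigl|\frac{\phi_K(ht)-1}{(ht)^\alpha}\Bigr|^2\,|t^\alpha\phi_\pi(t)|^2dt.
\end{equation*}
The second factor is integrable by Assumption \ref{a_smooth}. The first is
uniformly bounded and tends to zero pointwise, because $\phi_K$ is bounded and
$\phi_K(y)=1+O(|y|^{\alpha+1})$ by Assumption \ref{a_kernel}. This proves the
first claim. Next, the Fourier transform of $\hat\pi-K_h*\pi$ is
$N^{-1/2}\phi_K(ht)\,\Gn e^{it\cdot}$. Apply \eqref{variance} to $\cos(t\cdot)$
and $\sin(t\cdot)$ to get
\begin{equation*}
\ee\|\hat\pi-K_h*\pi\|_2^2\lesssim\frac1N\int|\phi_K(ht)|^2dt
\lesssim\frac1{nh}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Since $R_n(\hat\theta_n)\le R_n(\theta_0)$ and $R(\theta_0)=0$, the two lemmas
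give
\begin{equation*}
R(\hat\theta_n)\le\int_a^b|\dot R_n(\theta)-\dot R(\theta)|d\theta
\lesssim\|\hat\pi-\pi\|_2\|\hat\pi+\pi\|_2\convp0.
\end{equation*}
The claim follows from \eqref{identifiability}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $v_\theta=2q_\theta\pi$. The map $(x,\theta)\mapsto v_\theta(x)$ is
continuous and tends to zero as $|x|\to\infty$, uniformly in $\theta$. It is
therefore bounded and uniformly continuous. At $\theta_0$, equation \eqref{ode}
says that $\sigma^2\pi'=2(\mu-\sigma\sigma')\pi$, so by the product rule
\begin{equation*}
v=2\dot\mu\,(\mu-\sigma\sigma')w\pi+[\dot\mu\sigma^2w]'\pi
+\dot\mu w\sigma^2\pi'=v_{\theta_0}.
\end{equation*}
Let $S_n=\Gn v$, which is $O_\pp(1)$ by \eqref{variance}. For $u$ in the interval
$U_n=\sqrt N(\Theta-\theta_0)$ write $\theta_{n,u}=\theta_0+u/\sqrt N$ and
\begin{equation*}
\eta_n(u)=\sqrt N\bigl(\dot R_n(\theta_{n,u})-\dot R(\theta_{n,u})\bigr)-S_n.
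\end{equation*}
Set $\eta_n=0$ outside $U_n$.

\smallskip
\emph{Step 1: a first moment bound.} Use Lemma \ref{identity}, the identity
$\hat\pi^2-\pi^2=2\pi(\hat\pi-\pi)+(\hat\pi-\pi)^2$ and the symmetry of $K$. For
$u\in U_n$ and $\theta=\theta_{n,u}$ they give
\begin{equation*}
\eta_n(u)=\Gn(K_h*v_\theta-v)+\sqrt N\int v_\theta\,(K_h*\pi-\pi)
+\sqrt N\int q_\theta\,(\hat\pi-\pi)^2.
\end{equation*}
Both $\|q_\theta\|_\infty$ and $\|v_\theta\|_2$ are bounded in $\theta$. Hence,
by \eqref{variance} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{moment}
\ee|\eta_n(u)|\lesssim\|K_h*v_{\theta_{n,u}}-v\|_\infty
+\sqrt N\|K_h*\pi-\pi\|_2+\sqrt N\,\ee\|\hat\pi-\pi\|_2^2.
\end{equation}
The first term is at most
$\|K\|_1\sup_{x\in\rr,|y|\le h}|v_{\theta_{n,u}}(x+y)-v_{\theta_0}(x)|$. It is
thus bounded in $n$ and $u$, and tends to zero for fixed $u$. The other two terms
do not depend on $u$. By Lemma \ref{mise} their sum is
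$o(\sqrt nh^\alpha)+O(1/(\sqrt nh))$, which tends to zero by \eqref{bandwidth}.
Fubini's theorem and dominated convergence now show that
\begin{equation*}
\rho_n=\int\frac{|\eta_n(u)|}{1+u^2}du
\quad\text{satisfies}\quad\ee\rho_n\to0.
\end{equation*}

\smallskip
\emph{Step 2: a global expansion.} By Lemma \ref{identity} we can write
$R(\theta)=\kappa(\theta)(\theta-\theta_0)^2$, where $\kappa$ is continuous on
$\Theta$ and $\kappa(\theta_0)=\ddot R(\theta_0)/2>0$. By \eqref{identifiability},
$\kappa$ is positive elsewhere too, so $c=\min_\Theta\kappa>0$. Let
$M_n(u)=N(R_n(\theta_{n,u})-R_n(\theta_0))$. Integrating $\eta_n$ from $0$ to $u$
and applying \eqref{weighted}, we obtain
\begin{equation}
\label{expansion}
\bigl|M_n(u)-\kappa(\theta_{n,u})u^2-S_nu\bigr|\le\rho_n(1+u^2)
\quad\text{for all }u\in U_n.
\end{equation}

\smallskip
\emph{Step 3: the minimiser.} The point $\hat u=\sqrt N(\hat\theta_n-\theta_0)$
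minimises $M_n$ over $U_n$. As $M_n(\hat u)\le M_n(0)=0$, inequality
\eqref{expansion} gives
\begin{equation*}
c\hat u^2\le|S_n||\hat u|+\rho_n(1+\hat u^2).
\end{equation*}
On the event $\{\rho_n\le c/2\}$ this forces $|\hat u|\le1+2|S_n|/c$. Thus
$\hat u=O_\pp(1)$.

The point $u^*=-S_n/(2\kappa(\theta_0))$ is also $O_\pp(1)$. Since $\theta_0$ is
interior, $u^*\in U_n$ with probability tending to one. By \eqref{expansion} and
continuity of $\kappa$, we have $M_n(u)=\kappa(\theta_0)u^2+S_nu+o_\pp(1)$ at
both $u=\hat u$ and $u=u^*$. Therefore, on the event $\{u^*\in U_n\}$,
\begin{equation*}
0\ge M_n(\hat u)-M_n(u^*)=\kappa(\theta_0)(\hat u-u^*)^2+o_\pp(1).
\end{equation*}
So $\hat u=u^*+o_\pp(1)$, which is the equality in \eqref{linear}. The
convergence in distribution is \eqref{clt} with $f=v$.
\end{proof}

\begin{rem}
\label{rem_reading}
Suppose that Assumption 9 of \cite{gs} is read as not requiring continuity of
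$\dot\mu'$. Lemma \ref{identity} still holds, since $\dot\mu\sigma^2w$ is
Lipschitz in $x$. The only step affected is the convergence of the first term in
\eqref{moment}. Write $v_\theta=A_\theta+B_\theta'$, where
\begin{equation*}
A_\theta=\dot\mu w\bigl(4(\mu-\sigma\sigma')\pi-\sigma^2\pi'\bigr),\qquad
B_\theta=\dot\mu\sigma^2w\pi.
\end{equation*}
Their Assumption 9 makes $\dot A_\theta$ and $\dot B_\theta$ uniformly bounded.
Moving the $x$-derivative onto $K_h$, we get
$\|K_h*(v_{\theta_{n,u}}-v)\|_\infty\lesssim(1+h^{-1})|u|/\sqrt N\to0$.
Steps 1--3 therefore apply with $S_n=\Gn(K_h*v)=O_\pp(1)$ and give
$\hat u=-S_n/\ddot R(\theta_0)+o_\pp(1)$. This proves their Theorem 2. In their
Theorem 3, $v^{(\alpha)}$ is bounded, so $\|K_h*v-v\|_\infty=O(h^\alpha)$ by
Taylor's formula. Then $S_n=\Gn v+o_\pp(1)$ by \eqref{variance}, and that theorem
follows as well. \qed
\end{rem}

\end{document}
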